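# The Trade-off Between Robustness and Gain in Adaptive Control Under Model Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of an unknown linear system with $d$ states and $m$ inputs whose dynamics are perturbed by an adversary. A controller should tolerate a fraction $\rho$ of the robustness margin available for a known system, while keeping its $\ell_2$-gain small. We determine the optimal trade-off between these goals for all $\rho\le 1/100$. For fixed bounds on the size and margin of the system, the minimax gain $G^\star$ satisfies $\log\log G^\star=\Theta(m\rho^2)$, up to an additive $O(\log(d+m))$. In particular, a singly exponential gain is achievable exactly when $m\rho^2=O(\log(d+m))$. The upper bound is attained by a deterministic algorithm that takes polynomial time per step and needs neither full actuation nor controllability. Further, we show that a different rate applies close to the margin: when $m=\Theta(d)$, the value of $\log\log G^\star$ is $\Theta(d)$ for small constant $\rho$ and $\Theta(d^2)$ for every constant $\rho\in(1/\sqrt2,1)$.

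## 1 Introduction

Adaptive control is a framework for regulating a dynamical system while learning it from a single trajectory. The controller cannot reset the system, so it pays for every experiment. Its performance is commonly measured by the *$\ell_2$-gain*, the worst-case ratio between the size of the trajectory and the size of the external disturbance.

Linear models are usually approximations, and small unmodeled dynamics can destabilize classical adaptive controllers (Rohrs et al., 1985). The *robustness* of a controller is the amount of misspecification under which its gain stays finite. For a known system, the small gain theorem provides robustness inversely proportional to the gain. For an unknown system this argument gives little, since learning alone can force a gain exponential in the dimension (Chen and Hazan, 2021).

Robustness and gain must therefore be studied as separate objectives. Chen et al. (2022) do so for fully actuated systems. They single out underactuated systems as their main open problem, and ask whether efficient controllers can have optimal, or at least dimension-independent, robustness. The difficulty is that an underactuated controller cannot excite every direction of the state. Moreover, unstable modes enlarge the adversary's budget while an experiment is running.

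**Related Works** Cusumano and Poolla (1988) obtain a finite gain for general systems by trying controllers one after another. The resulting bound is doubly exponential in the number of unknown matrix entries. Chen et al. (2022), the work closest to ours, assume a square, well-conditioned input matrix. They tolerate misspecification $1/(12\sqrt d)$ with gain $2^{\tilde O(d)}$, and obtain constant robustness in the same setting from exponentially many probes. We use their devices of large probes and restarts. Minimax adaptive control has been studied for finite sets of systems (Rantzer, 2021), under output feedback (Kjellqvist and Rantzer, 2024), with a single input (Rantzer, 2026), and for scalar systems (Ho, 2026). A complementary line of work shows that misspecified linear bandits can require exponentially many queries (Du et al., 2020; Lattimore et al., 2020), and our first lower bound adapts its hidden-vector argument. Our algorithm also draws on unfalsified control (Safonov and Tsao, 1997), linear-quadratic games (Başar and Bernhard, 1995), and discount annealing (Perdomo et al., 2021).

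**Contributions** We propose LiftCut, a cutting-plane controller for general stabilizable systems, and bound its gain at every robustness level $\rho\le1/100$. We prove a matching lower bound, which shows that the price of robustness is governed by the number of inputs. Constant robustness is compatible with singly exponential gain if $m=O(\log d)$, and is incompatible with it otherwise. For small constant $\rho$, LiftCut reduces the top exponent of exhaustive search from the number of matrix entries to $O(m)$. Finally, we prove that for $\rho>1/\sqrt2$ and $m=\Theta(d)$, the top exponent of exhaustive search is optimal. Table 1 summarizes the results.

| Result | Systems | Robustness | $\log\log(\text{gain})$ |
|---|---|---|---|
| Cusumano and Poolla (1988) | stabilizable | constant $\rho<1$ | $O(dn)$ |
| Chen et al. (2022) | fully actuated | order $1/\sqrt d$ | $O(\log d)$ |
| Theorem 3.6 | stabilizable | $\rho\le1/100$ | $O(m\rho^2+\log n)$ |
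| Proposition 3.7 | stabilizable | $m\rho^2\ge100$ | $\Omega(m\rho^2)$ |
| Theorem 4.1 | stabilizable | constant $\rho>1/\sqrt2$ | $\Omega(m\min\{d,m\})$ |

*Table 1: Bounds for fixed conditioning parameters, with $n=d+m$.*

## 2 Problem Formulation

Let $x_t\in\mathbb R^d$ be the state and $u_t\in\mathbb R^m$ the input. Write $z_t=(x_t,u_t)$ and $n=d+m$. The system evolves as
$$x_{t+1}=\theta z_t+w_t+f_t,\qquad t\ge0,\qquad z_0=0,\quad w_0=0, \tag{1}$$
where $\theta=[A\ B]$ is unknown, $f_t$ is an arbitrary disturbance, and $w_t$ is the misspecification. A controller chooses $u_t$ as a function of $x_1,\dots,x_t$. We write $|\cdot|$ for the Euclidean norm, $\|z_{1:t}\|^2=\sum_{s\le t}|z_s|^2$, and $\|\theta\|$ for the operator norm. The letter $C$ denotes absolute constants.

### 2.1 Robustness

Let $M,\gamma\ge1$ and $\rho\in(0,1)$ be known, and put $h=\rho/\gamma$.

**Assumption 2.1.** $\|\theta\|\le M$. Moreover, there is an unknown matrix $K$ such that every sequence with $z_0=0$ and $u_t=Kx_t$ satisfies
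$$\sum_{t=1}^T|z_t|^2\le\gamma^2\sum_{t=1}^T|x_t-\theta z_{t-1}|^2\qquad\text{for all }T.$$

**Assumption 2.2.** $\|w_{1:t}\|\le h\|z_{1:t}\|$ for all $t$.

Assumption 2.1 says that some linear feedback has $\mathcal H_\infty$ norm at most $\gamma$. Every stabilizable system satisfies it for some $M$ and $\gamma$. A controller that knew $K$ would have gain at most $\gamma/(1-\rho)$, so $\rho$ measures misspecification as a fraction of the small gain margin $1/\gamma$.

*Remark 2.3.* Chen et al. (2022) impose the stronger restriction $\|w_{1:t}\|\le h\|x_{1:t}\|$ and count only states in the gain. Our upper bounds therefore apply to their model. Proposition 3.7 gives the matching lower bound in their model as well.

### 2.2 Residual Forms

We learn the quadratic form $W_\star(x,z)=|x-\theta z|^2$ through a convex relaxation. A *candidate* is a form
$$W(x,z)=|x|^2-2x^\top Vz+z^\top Yz,\qquad (V,Y)\in\mathcal K:=\{V^\top V\preceq Y\preceq M^2I\}.$$
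We identify $W$ with $(V,Y)$. The set $\mathcal K$ is convex and contains $W_\star=(\theta,\theta^\top\theta)$. Every candidate satisfies $|x-Vz|^2\le W(x,z)\le(|x|+M|z|)^2$.

A *window* is a finite sequence $\zeta=(z_1,\dots,z_k)$. Windows are indexed from $1$, with the convention $z_0=0$, even when they are taken from the middle of a trajectory. For a discount $\omega\in(0,1]$, define
$$\|\zeta\|^2=\sum_{j=1}^k\omega^{j-1}|z_j|^2,\qquad [\zeta]_W^2=\sum_{j=1}^k\omega^{j-1}W(x_j,z_{j-1}).$$
Distances and orthogonality between windows refer to this weighted norm. The quantity $[\zeta]_W$ is a seminorm in $\zeta$, it is at most $2M\|\zeta\|$, and its square is affine in $W$. We abbreviate $[\zeta]_\star=[\zeta]_{W_\star}$. The noiseless windows form the subspace
$$\mathcal G_k=\{\zeta:[\zeta]_\star=0\},\qquad\dim\mathcal G_k=km.$$

### 2.3 Gain Measure

A controller has gain at most $G$ if $\|z_{1:T}\|\le G\|f_{0:T-1}\|$ for every $T$, every $f$, and all $\theta,w$ satisfying Assumptions 2.1 and 2.2. The *minimax gain* $G^\star$ is the infimum of such $G$ over all controllers.

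To prove an upper bound, we may fix $T$ and set $f_t=w_t=0$ for $t\ge T$. Define
$$F=\|f_{0:T-1}\|,\qquad R_t^2=\|z_{1:t-1}\|^2+|x_t|^2 .$$
It then suffices to show $\sup_tR_t\le GF$. The controller observes $R_t$ but does not know $F$.

## 3 Algorithms and Theoretical Results

**Constraints on the true form** The algorithm uses two sources of information. The true form is large on windows far from $\mathcal G_k$, and it is small on large observed windows.

**Lemma 3.1.** *For every discount, the following hold.*

1. *Every window of length $k$ satisfies $\operatorname{dist}(\zeta,\mathcal G_k)\le\gamma[\zeta]_\star$.*
2. *A window of the actual trajectory that starts at a time $t$ with $R_t\ge F$ satisfies $[\zeta]_\star\le h\|\zeta\|+3R_t$.*

**Testing a candidate** For the algorithm and its analysis, assume $\rho\le1/100$. Set
$$g_-=2\gamma,\qquad g_0=4\gamma,\qquad g_+=\frac1{6h},\qquad N=3+\lceil16\gamma\rceil\,\lceil11+3\log_2(\gamma M)\rceil .$$
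For a candidate $W$, a discount $\omega$ and $g\in[g_-,g_+]$, consider the game recursion
$$H^g_1(z)=|z|^2,\qquad P^g_j(x)=\min_uH^g_j(x,u),\qquad H^g_{j+1}(z)=|z|^2+\omega\max_x\{P^g_j(x)-g^2W(x,z)\}. \tag{2}$$
We identify quadratic forms with symmetric matrices and write $K^g_jx$ for the minimizer. As the recursion proceeds, we run the tests
$$(\mathrm U_j):\ H_j^{g_+}(0,u)\ge\tfrac12|u|^2\ \ \forall u,\qquad\qquad(\mathrm X_j):\ P_j^{g_-}(x)\le\tfrac12g_-^2|x|^2\ \ \forall x,$$
in the order $\mathrm U_1,\mathrm X_1,\dots,\mathrm U_N,\mathrm X_N$, stopping at the first failure.

**Lemma 3.2.** *Up to the first failure, (2) is well defined for all $g\in[g_-,g_+]$, with $\|H_j^g\|\le2g^2M^2$ and $\|K_j^g\|\le4g^2M^2$. For windows of length $k$:*

1. *If $\mathrm U_k$ passes, there is a subspace $\mathcal P$ of dimension $km$ on which $x_1=0$ and $[\zeta]_W\le6h\|\zeta\|$.*
2. *If $\mathrm X_k$ passes, then $\|\zeta\|\le2\gamma[\zeta]_W$ whenever $u_j=K^{g_-}_{k-j+1}x_j$ for all $j$.*
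3. *If $\mathrm X_k$ fails, there is a unit window $\chi\perp\mathcal P$ with $[\chi]_W^2\le1/(2\gamma^2)$.*

If all tests pass without discounting, the recursion has nearly converged. This lets us use a finite-horizon feedback indefinitely.

**Lemma 3.3.** *If all tests pass at $\omega=1$, then $P_N^{g_0}\preceq P_{N-1}^{g_0}+\frac12I$.*

If $\mathrm X_k$ fails, the candidate assigns a small residual to more than $km$ independent directions. We then check by experiment whether $\mathcal P$ is close to $\mathcal G_k$. If it is, $\chi$ must be far from $\mathcal G_k$. This refutes the candidate even if $\chi$ itself cannot be excited. The experiments use a block construction familiar from polytope approximations of the ball (Kochol, 1994).

**Lemma 3.4.** *For $0<\alpha\le1/2$, every $D$-dimensional Euclidean space contains an explicit set $\mathcal F$ of at most $D\cdot16^{1+8\alpha^2D}$ unit vectors such that $\max_{\xi\in\mathcal F}|\langle a,\xi\rangle|\ge\alpha|a|$ for all $a$.*

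**Algorithm** We propose *Lifted Cutting-Plane Control* (LiftCut), given in Algorithm 1. It tests each candidate at the discounts $\omega_l=2^{-l/N}$, for $l=l_{\max},\dots,0$, where $l_{\max}=\lceil N\log_2(4M^2)\rceil$. Let $p=dn+n(n+1)/2$ be the dimension of $\mathcal K$, and let
$$J=\lceil2p(p+1)\log(32\sqrt nM^4/h^2)\rceil .$$

> **Algorithm 1: LiftCut**
>
> 1. **Input:** $d,m,M,\gamma,\rho$. Play $u=0$ until the first nonzero state.
> 2. Start an *epoch*. Initialize the ellipsoid as the Frobenius ball of radius $2\sqrt nM^2$ around $0$.
> 3. Repeat $J+1$ times:
>    - Let $W$ be the center of the ellipsoid.
>    - If $W\notin\mathcal K$, take a cut through $W$ that retains $\mathcal K$.
>    - Otherwise, run the tests at $\omega_{l_{\max}},\dots,\omega_0$ until the first failure. Obtain a cut from **Probe** if some $\mathrm U_k$ fails, from **Survey** if some $\mathrm X_k$ fails, and from **Hold** if nothing fails.
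>    - Apply the central-cut ellipsoid update, skipping it if the cut has zero normal vector.
> 4. Return to line 2.

The three routines use the discount at which testing stopped. An experiment that starts at time $t$ has amplitude $\sigma=30\gamma MR_t/h$, and its steps form a window $\zeta$. Its *data cut* retains the forms $W'$ with $[\zeta]^2_{W'}\le[\zeta]^2_W$.

- **Probe.** Take a unit $\bar u$ with $H^{g_+}_k(0,\bar u)<1/2$. Play $u_1=\pm\sigma\bar u$, with the sign that makes the cross term in $H_k^{g_+}(x_1,u_1)$ nonpositive. Then use the feedbacks $K^{g_+}_{k-1},\dots,K_1^{g_+}$ for one step each. Return the data cut.

- **Hold.** Use the feedback $K_N^{g_0}$ until the first time $s$ with $R_s\ge\sigma$, which may never come. Then use $K^{g_0}_{N-1},\dots,K_1^{g_0}$ for one step each. Return the data cut.

- **Survey.** Suppose the failure occurred at $\omega_l$. Let $\bar K_j$ be the feedback $K^{g_-}_{k-j+1}$ computed at the preceding discount $\omega_{l+1}$, or $\bar K_j=0$ if $l=l_{\max}$. Take $\mathcal F\subset\mathcal P$ from Lemma 3.4 with $\alpha=50\rho$. For each $\xi=((\xi^x_j,\xi^u_j))_{j\le k}$ in $\mathcal F$, run an experiment with
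$$u_j=\sigma\xi_j^u+\bar K_j(x_j-\sigma\xi_j^x),\qquad j=1,\dots,k.$$
As soon as an experiment has $[\zeta]_W\ge3h\|\zeta\|$, return its data cut. If none does, return the cut that retains the forms $W'$ with $[\chi]^2_{W'}\ge[\chi]^2_W$.

**Gain analysis of LiftCut** We call an epoch *good* if it starts at a time $t$ with $R_t\ge F$.

**Lemma 3.5.** *Let $\delta=h^2/(4M^2)$. In a good epoch, every cut has a nonzero normal vector and retains $(1-\delta)W_\star+\delta\mathcal K$.*

**Theorem 3.6.** *Let $\rho\le1/100$. Under Assumptions 2.1 and 2.2, LiftCut with robustness parameter $\max\{\rho,\,1/(100\sqrt{Nm})\}$ has a gain $G$ satisfying*
$$\log G\le C\,n^5N^2\log^2(n\gamma M)\,\exp\!\big(CNm\rho^2\big),\qquad N=O(\gamma\log(2\gamma M)).$$
*It uses $\operatorname{poly}(n,\gamma,\log M)$ operations per time step.*

**Proposition 3.7.** *The exponential dependence on $m\rho^2$ is unavoidable. For $\gamma,M\ge3$ and all $d,m,\rho$,*
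$$\log_2G^\star\ge\big\lfloor\tfrac14\exp(m\rho^2/18)\big\rfloor .$$
*If also $d>m$ and $\gamma\ge8$, this bound holds in the model of Remark 2.3, with $128$ in place of $18$.*

## 4 The Trade-off Across Robustness Levels

Theorem 3.6 needs only $e^{O(m)}$ experiments per cut because the controller can steer the trajectory close to a chosen window. Near the margin, the adversary can instead drive the state through many directions, so that a single trajectory says very little about the system.

**Theorem 4.1.** *Let $\gamma\ge\sqrt2$, $\rho\in(1/\sqrt2,1)$ and $k=\min\{d,m\}\ge2$. Put $\varepsilon=(\sqrt2\rho-1)/2$ and $L=k\lceil4\sqrt2\gamma/\varepsilon\rceil$. Then*
$$\log_2G^\star\ge\frac1L\big\lfloor\tfrac14\exp(\varepsilon^2mk/17)\big\rfloor-\tfrac12\log_2(L+1).$$

This is matched by the search of Cusumano and Poolla (1988). We record their guarantee in our notation and include a proof for completeness.

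**Proposition 4.2.** *For every $\rho<1$,*
$$\log G^\star\le C\Big(\frac{5M\gamma}{1-\rho}\Big)^{dn}\log\frac{2M\gamma}{1-\rho}.$$

Taking logarithms in the four bounds gives the following.

**Corollary 4.3.** *Fix $\gamma,M\ge3$, and let implied constants depend on them.*

1. *If $10\sqrt{\log(n)/m}\le\rho\le1/100$, then $\log\log G^\star=\Theta(m\rho^2)$.*
2. *For $\rho\le1/100$, we have $G^\star\le\exp(n^{O(1)})$ if and only if $m\rho^2=O(\log n)$.*
3. *For fixed $\rho\in(1/\sqrt2,1)$ and $m=\Theta(d)$, we have $\log\log G^\star=\Theta(d^2)$ as $d\to\infty$.*

## 5 Conclusion

We studied the price of robustness in the control of unknown stabilizable systems. For $\rho\le1/100$, the minimax gain is doubly exponential in $m\rho^2$, and a cutting-plane controller attains this rate. For $\rho>1/\sqrt2$ and $m=\Theta(d)$, the top exponent becomes quadratic in the dimension and matches exhaustive search.

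Our results have two limitations. The exponents in Theorem 3.6 and Proposition 3.7 differ by a factor $O(\gamma\log(2\gamma M))$, so they match only for fixed conditioning. We also do not locate the change from a linear to a quadratic exponent within $[1/100,\,1/\sqrt2]$, and we have not optimized the constant $1/100$. Future work could address these gaps and extend the analysis to partial observations.

## A Table of Notations

| Notation | Description |
|---|---|
| $d,\ m,\ n$ | Number of states, number of inputs, and their sum |
| $M,\ \gamma$ | Bounds on the system norm and the known-system gain |
| $h=\rho/\gamma$ | Misspecification level |
| $F,\ R_t$ | Norm of the disturbance, and of the trajectory observed so far |
| $W,\ W_\star$ | Candidate and true residual forms |
| $[\zeta]_W,\ [\zeta]_\star$ | Their discounted residuals on a window |
| $\mathcal G_k,\ \mathcal P$ | Noiseless windows, and the candidate's approximation to them |
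| $H_j^g,\ P_j^g,\ K_j^g$ | Values and feedbacks of recursion (2) |
| $N,\ \sigma$ | Test horizon and experiment amplitude |

## B Proofs

### B.1 Proof of Lemma 3.1

Put $\pi_i=\omega^{i-1}-\omega^i$ for $i<k$, and $\pi_k=\omega^{k-1}$. Then $\pi$ is a probability vector and $\omega^{j-1}=\sum_{i\ge j}\pi_i$. A discounted sum is therefore the $\pi$-average of the undiscounted partial sums.

For part 1, let $\zeta'$ be the window with $u_j'=Kx_j'$ and the same residuals $x_j-\theta z_{j-1}$ as $\zeta$. Then $\zeta-\zeta'\in\mathcal G_k$. Averaging Assumption 2.1 over $\pi$ gives $\|\zeta'\|\le\gamma[\zeta]_\star$.

For part 2, the first residual is the initial state of the window, of norm at most $R_t$. The other residuals have the form $w_s+f_s$. Let $a_i$ be the undiscounted norm of the first $i$ entries of $\zeta$. The first $i$ residuals have norm at most
$$R_t+h(R_t+a_i)+F\le ha_i+3R_t .$$
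Minkowski's inequality in $L^2(\pi)$ completes the proof. ∎

### B.2 Proof of Lemma 3.2

We argue by induction on $j$. Since $W\ge0$ and both operations in (2) are monotone, $H_j^g$ and $P_j^g$ are nonincreasing in $g$. Thus, for every $g\in[g_-,g_+]$, test $\mathrm U_j$ implies that the input block $H_j^{g,uu}$ is at least $I/2$, and test $\mathrm X_j$ implies $P_j^g\preceq g^2I/2$. Both optimizations then have unique optimizers, which are linear in their arguments.

The maximum in (2) is at least $-g^2M^2|z|^2$, by taking $x=0$. It is at most
$$g^2\max_x\{\tfrac12|x|^2-|x-Vz|^2\}=g^2|Vz|^2\le g^2M^2|z|^2.$$
Hence $\|H_j^g\|\le2g^2M^2$. The bound on $K_j^g=-(H_j^{g,uu})^{-1}H_j^{g,ux}$ follows.

Write $L_j^gz$ for the maximizer in (2), and $|a|_S^2=a^\top Sa$. Define
$$Q_k(\zeta)=|z_1|^2+\sum_{j=2}^k\omega^{j-1}\big(|z_j|^2-g^2W(x_j,z_{j-1})\big)=\|\zeta\|^2-g^2[\zeta]_W^2+g^2|x_1|^2 .$$
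Suppose the tests before $\mathrm U_k$ pass. Completing squares backward in time, with $j'=k-j+1$, gives
$$Q_k(\zeta)=H^g_k(z_1)+\sum_{j=2}^k\omega^{j-1}\Big(|u_j-K^g_{j'}x_j|^2_{H_{j'}^{g,uu}}-|x_j-L^g_{j'}z_{j-1}|^2_{g^2I-P^g_{j'}}\Big). \tag{3}$$

For part 1, take $g=g_+$. Define $\mathcal P$ by $x_1=0$ and $x_j=L^g_{j'}z_{j-1}$ for $j\ge2$. The inputs are free, so $\dim\mathcal P=km$. On $\mathcal P$ we have $Q_k=H_k^g(0,u_1)\ge0$, which is the claim.

For part 2, take $g=g_-$. Equation (3) gives $Q_k\le P^g_k(x_1)\le g^2|x_1|^2$, which is the claim.

For part 3, take $g=g_-$ and $\bar x$ with $P^g_k(\bar x)>g^2|\bar x|^2/2$. The windows with $x_1\in\operatorname{span}(\bar x)$ and $x_j=L^g_{j'}z_{j-1}$ for $j\ge2$ form a subspace of dimension $km+1$. On it, $Q_k\ge g^2|x_1|^2/2$. Since $[\zeta]_W^2\ge|x_1|^2$, this gives
$$\|\zeta\|^2\ge g^2[\zeta]_W^2-\tfrac12g^2|x_1|^2\ge2\gamma^2[\zeta]_W^2.$$
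By dimension, the subspace contains a unit vector orthogonal to $\mathcal P$. ∎

### B.3 Proof of Lemma 3.3

We first prove a spectral gap and then deduce exponential decay, as for inverses of band matrices (Demko et al., 1984). Fix $g=g_0$, $\omega=1$ and $k\le N$, and omit the superscript $g$. We also write $Q_k$ for the associated symmetric bilinear form. Define
$$\|\zeta\|_E^2=\sum_{j=1}^k|z_j|^2+g^2\sum_{j=2}^kW(x_j,z_{j-1}),\qquad\mathcal Z=\{\zeta:x_1=0\}.$$
By Cauchy–Schwarz, $|Q_k(\zeta,\eta)|\le\|\zeta\|_E\|\eta\|_E$.

**Spectral gap.** On $\mathcal P$ we have $g^2[\zeta]_W^2\le(24\rho)^2\|\zeta\|^2\le\|\zeta\|^2/4$, so $Q_k(\zeta)\ge\frac12\|\zeta\|_E^2$.

The windows of Lemma 3.2(2) with $x_1=0$ form a subspace of dimension $(k-1)d$. On it, $\|\zeta\|^2\le g^2[\zeta]_W^2/4$, so $Q_k(\zeta)\le-\frac12\|\zeta\|_E^2$.

The two dimensions sum to $\dim\mathcal Z$. By the Courant–Fischer theorem, $Q_k$ has no eigenvalue in $(-\frac12,\frac12)$ on $(\mathcal Z,\|\cdot\|_E)$. Therefore
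$$\|\zeta\|_E\le2\max_{\eta\in\mathcal Z,\ \|\eta\|_E=1}Q_k(\zeta,\eta)\qquad\text{for all }\zeta\in\mathcal Z. \tag{4}$$

**Saddle trajectory.** Fix $x$. Let $\zeta^k$ be the window with $x_1=x$ in which all inputs and all later states are the optimizers of (2). Substitute $H_k(z_1)=P_k(x_1)+|u_1-K_kx_1|^2_{H_k^{uu}}$ in (3) and polarize. Every squared term vanishes on $\zeta^k$, so
$$Q_k(\zeta^k,\eta)=x^\top P_k\,x_1(\eta)\qquad\text{for every window }\eta. \tag{5}$$
Let $\xi=((x,0),0,\dots,0)$. Applying (4) and (5) to $\zeta^k-\xi$ gives $\|\zeta^k-\xi\|_E\le2\|\xi\|_E$. Hence
$$\|\zeta^k\|_E\le3\sqrt{1+g^2M^2}\,|x|\le4gM|x|. \tag{6}$$

**Decay.** Write $\zeta=\zeta^k$ and $\ell=\lceil4g\rceil$. For $i\ge1$, put
$$\tau_i^2=\sum_{j>i}\big(|z_j|^2+g^2W(x_j,z_{j-1})\big),\qquad\varphi_j=\min\{1,\ (j-i)^+/\ell\}.$$
Let $\varphi\zeta$ denote the window $(\varphi_jz_j)_j$, and let $e_j(\zeta)=x_j-Vz_{j-1}$. Then
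$$W(x_j,z_{j-1})=|e_j|^2+z_{j-1}^\top(Y-V^\top V)z_{j-1},\qquad e_j(\varphi\zeta)=\varphi_{j-1}e_j(\zeta)+(\varphi_j-\varphi_{j-1})x_j.$$
Since $\varphi_1=0$, equation (5) gives $Q_k(\zeta,\varphi\eta)=0$. Subtracting this from $Q_k(\varphi\zeta,\eta)$ leaves
$$Q_k(\varphi\zeta,\eta)=-g^2\sum_{j=2}^k(\varphi_j-\varphi_{j-1})\big(\langle x_j(\zeta),e_j(\eta)\rangle-\langle e_j(\zeta),x_j(\eta)\rangle\big)\le\frac g\ell\,\tau_i\|\eta\|_E .$$
By (4), $\tau_{i+\ell}\le\|\varphi\zeta\|_E\le\tau_i/2$.

Now take $k=N-1=2+r\ell$, where $r=\lceil\log_2(32g^3M^3)\rceil$. By (6), the last entry $z'$ of $\zeta^{N-1}$ satisfies $|z'|\le\tau_{1+r\ell}\le2^{-r}\cdot4gM|x|$.

**Comparing horizons.** Extend $\zeta^{N-1}$ by a zero entry to obtain a window $\eta$ of length $N$. By (5), $P_N(x)=Q_N(\zeta^N,\eta)$. The terms of this bilinear form with index at most $N-1$ sum to $P_{N-1}(x)$, by (5) for $\zeta^{N-1}$. By Cauchy–Schwarz for $W$, the remaining term is at most
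$$\|\zeta^N\|_E\cdot gM|z'|\le16g^3M^32^{-r}|x|^2\le\tfrac12|x|^2 .\qquad∎$$

### B.4 Proof of Lemma 3.4

Split an orthonormal basis into $q=\min\{D,\lfloor1/(4\alpha^2)\rfloor\}$ blocks, each of size at most $\lceil D/q\rceil\le1+8\alpha^2D$. For a block of size $b$, include in $\mathcal F$ the normalization of every nonzero integer vector on that block with $\ell_1$ norm at most $2b$. There are at most $2^b\binom{3b}{b}\le16^b$ such vectors.

Let $a\ne0$. Its restriction $a'$ to some block has $|a'|\ge|a|/\sqrt q\ge2\alpha|a|$. Round $\sqrt b\,a'/|a'|$ to a nearest integer vector. The error is at most $\sqrt b/2$. The result is therefore nonzero, has $\ell_1$ norm at most $3b/2$, and makes an angle of at most $\pi/6$ with $a'$. Its normalization $\xi$ satisfies $\langle a,\xi\rangle\ge|a'|/2\ge\alpha|a|$. ∎

### B.5 Proof of Lemma 3.5

Cuts that retain $\mathcal K$ satisfy the claim by convexity. Consider an experiment starting at time $t$, and write $R=R_t\ge F$. Call its window *large* if $\|\zeta\|\ge3R/h$. By Lemma 3.1, a large window satisfies $[\zeta]_\star\le2h\|\zeta\|$. We first show that every data cut comes from a large window with $[\zeta]_W\ge3h\|\zeta\|$.

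**Probe.** We have $\|\zeta\|\ge\sigma$, so the window is large. By (3) and the choice of sign,
$$\|\zeta\|^2-g_+^2[\zeta]_W^2\le H_k^{g_+}(z_1)\le2g_+^2M^2R^2+\tfrac12\sigma^2\le\tfrac34\|\zeta\|^2 .$$
Hence $[\zeta]_W\ge\|\zeta\|/(2g_+)=3h\|\zeta\|$.

**Hold.** Take $g=g_0$. While the feedback $K_N$ is in use, $H_N(z_j)=P_N(x_j)$. Recursion (2) and Lemma 3.3 then give
$$\tfrac12|z_j|^2-g^2W(x_{j+1},z_j)\le P_{N-1}(x_j)-P_{N-1}(x_{j+1}).$$
Suppose this phase ends at index $i$ of the window. Applying (3) to the final $N-1$ steps gives
$$\sum_{j\ge i}|z_j|^2-g^2\sum_{j>i}W(x_j,z_{j-1})\le P_{N-1}(x_i).$$
Summing these inequalities and using $P_{N-1}(x_1)\le g^2|x_1|^2$, we obtain $\frac12\|\zeta\|^2\le g^2[\zeta]_W^2$. Thus $[\zeta]_W\ge\|\zeta\|/(6\gamma)\ge3h\|\zeta\|$. The window is large because $\|\zeta\|\ge\sigma-R$.

**Survey.** We claim that, at the discount $\omega_l$, every window $\eta$ that follows the feedbacks $\bar K_j$ satisfies
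$$\|\eta\|\le3\gamma[\eta]_W. \tag{7}$$
If $l=l_{\max}$, its inputs vanish and $\sqrt{\omega_l}\le1/(2M)$, so $[\eta]_W\ge(1-M\sqrt{\omega_l})\|\eta\|\ge\|\eta\|/2$. Otherwise, all tests passed at $\omega_{l+1}$, and Lemma 3.2(2) holds there. Since $\omega_l^{j-1}/2\le\omega_{l+1}^{j-1}\le\omega_l^{j-1}$ for $j\le N$, we obtain (7) with the constant $2\sqrt2\gamma$.

Apply (7) to $\eta=\zeta-\sigma\xi$ and use $[\xi]_W\le6h$:
$$\|\zeta-\sigma\xi\|\le3\gamma[\zeta]_W+18\rho\sigma . \tag{8}$$
Since $[\zeta]_W\le2M\|\zeta\|$, this implies $0.82\,\sigma\le7\gamma M\|\zeta\|$. Every survey window is therefore large. By construction, a data cut is returned only if $[\zeta]_W\ge3h\|\zeta\|$.

Suppose instead that the survey returns no data cut. Then (8) gives $\|\zeta-\sigma\xi\|\le9\rho\|\zeta\|+18\rho\sigma$ in every experiment, and hence $\|\zeta\|\le1.3\sigma$. Lemma 3.1 gives $\operatorname{dist}(\zeta,\mathcal G_k)\le2\rho\|\zeta\|$. Together these yield
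$$\operatorname{dist}(\xi,\mathcal G_k)\le(11\cdot1.3+18)\rho\le33\rho\qquad\text{for all }\xi\in\mathcal F.$$
By Lemma 3.4, the projection onto $\mathcal P$ of any unit vector orthogonal to $\mathcal G_k$ has norm at most $33/50<2/3$. The spaces $\mathcal P$ and $\mathcal G_k$ have the same dimension, so the sine of their largest principal angle is at most $2/3$. This quantity is symmetric in the two spaces. The projection of $\chi\perp\mathcal P$ onto $\mathcal G_k$ therefore has norm at most $2/3$, and Lemma 3.1 gives
$$[\chi]_\star^2\ge\frac{\operatorname{dist}(\chi,\mathcal G_k)^2}{\gamma^2}\ge\frac5{9\gamma^2}.$$

**Retained set.** Let $W'\in(1-\delta)W_\star+\delta\mathcal K$. For every window,
$$\big|[\zeta]_{W'}^2-[\zeta]_\star^2\big|\le4M^2\delta\|\zeta\|^2=h^2\|\zeta\|^2.$$
For a data cut, this gives $[\zeta]_{W'}^2\le5h^2\|\zeta\|^2<[\zeta]_W^2$. For the cut at the end of a survey, it gives
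$$[\chi]_{W'}^2\ge\frac{5/9-\rho^2}{\gamma^2}>\frac1{2\gamma^2}\ge[\chi]_W^2.$$
Both inequalities are strict, so the normal vectors are nonzero. ∎

### B.6 Proof of Theorem 3.6

Increasing $\rho$ only strengthens the adversary, and raising it to $1/(100\sqrt{Nm})$ changes $Nm\rho^2$ by at most a constant. We may therefore assume $\rho\ge1/(100\sqrt{Nm})$. Then $\log(nM/h)\le C\log(n\gamma M)$.

**A good epoch never ends.** The set $\mathcal K$ lies in the initial ellipsoid and contains the Frobenius ball of radius $1/4$ around $(0,I/2)$. By Lemma 3.5, every ellipsoid of a good epoch contains a ball of radius $\delta/4$. A central cut in dimension $p$ multiplies the volume by at most $e^{-1/(2(p+1))}$ (Grötschel et al., 1988). The initial radius is $32\sqrt nM^4/h^2$ times $\delta/4$, so a good epoch makes at most $J$ cuts. It therefore remains in the first phase of some Hold forever.

**Growth in one experiment.** By (1) and Assumption 2.2,
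$$R_{s+1}\le(M+2)(R_s+|u_s|)+F. \tag{9}$$
All feedback matrices have norm at most $\kappa=M^2/h^2$. Every discount used is at least $1/(8M^2)$, so each entry of a unit window of length at most $N$ has norm at most $(3M)^N$. The inputs of an experiment therefore satisfy
$$|u_s|\le\kappa R_s+U,\qquad U=2\kappa\sigma(3M)^N.$$
By (9), each step multiplies $\max\{R_s,F,U\}$ by at most $10M\kappa$. A probe or survey experiment has at most $N$ steps. A hold has at most $N$ steps from the last time at which $R_s<\sigma$. Thus every experiment, finished or not, multiplies $\max\{R_s,F\}$ by at most $\exp(CN\log(M/h))$.

**Total growth.** By Lemma 3.4 with $D\le Nm$, each cut needs at most $16Nm\exp(CNm\rho^2)$ experiments. An epoch therefore multiplies $\max\{R_s,F\}$ by at most $\Lambda$, where
$$\log\Lambda\le(J+1)\cdot16Nm\,e^{CNm\rho^2}\cdot CN\log(M/h)\le Cn^5N^2\log^2(n\gamma M)\,e^{CNm\rho^2}.$$
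The first nonzero state equals some $f_t$, so the first epoch starts with $R_t\le F$. An epoch that is not good starts with $R_t<F$ and keeps $R_s\le\Lambda F$. The first good epoch, if there is one, starts with $R_t\le\Lambda F$ and is the last epoch. Hence $\sup_sR_s\le\Lambda^2F$. The running time is verified in Appendix C. ∎

### B.7 Proof of Proposition 3.7

Let $\beta=3/\gamma$ and $v\in\{\pm1/\sqrt m\}^m$. The first state coordinate has nominal dynamics
$$y_{t+1}=2y_t+\beta v^\top u_t,$$
and the other rows of $\theta$ vanish. Then $\|\theta\|\le3$. The feedback $u=-(2/\beta)vy$ makes the closed-loop matrix zero and has gain $\sqrt{1+4/\beta^2}\le\gamma$. Thus Assumption 2.1 holds for every $v$.

Fix a controller and put $T=\lfloor\frac14e^{m\rho^2/18}\rfloor$. Let $u_1,\dots,u_T$ be its responses to the states $x_t=2^{t-1}e_1$. For uniformly random $v$, Hoeffding's inequality gives
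$$\Pr\big(\beta|v^\top u_t|>h|u_t|\big)\le2e^{-m\rho^2/18}.$$
By a union bound, some $v$ avoids all $T$ events. For this $v$, the misspecification $w_t=-\beta(v^\top u_t)e_1$, $t\le T$, is admissible. With $f_0=e_1$ and no other disturbance, it produces the prescribed states. The gain is thus at least $|x_{T+1}|=2^T$.

For the model of Remark 2.3, let $\beta=8/\gamma$ and use $m$ further coordinates $r_t$, with nominal dynamics
$$y_{t+1}=2y_t+\beta v^\top r_t,\qquad r_{t+1}=u_t.$$
Again $\|\theta\|\le3$. Put $q_t=2y_t+\beta v^\top r_t$ and consider the feedback $u_t=-(2/\beta)vq_t$. If the disturbances of $y$ and $r$ are $a_t$ and $b_t$, then $q_{t+1}=2a_t+\beta v^\top b_t$. For a disturbance sequence of norm one,
$$\|q\|\le\sqrt5,\qquad\|y\|\le\sqrt5+1,\qquad\|u\|\le2\sqrt5/\beta,\qquad\|r\|\le2\sqrt5/\beta+1.$$
The remaining coordinates have norm at most $1$, so $\|z\|\le8/\beta=\gamma$.

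Now repeat the argument with prescribed states $y_t=2^{t-1}$ and $r_t=u_{t-1}$, and with $w_t=-\beta(v^\top r_t)e_1$. The probability that $|w_t|>h|x_t|$ is at most $2e^{-m\rho^2/128}$. ∎

### B.8 Proof of Theorem 4.1

We use $k$ state coordinates and set the other rows and state columns of $\theta$ to zero. Let $\nu=1/(\sqrt2\gamma)\le1/2$, so that $h=(1+2\varepsilon)\nu$. For $O\in\mathbb R^{k\times m}$ with $OO^\top=I$, consider the nominal dynamics
$$x_{t+1}=(1-\nu)x_t+\nu Ou_t .$$
Here $\|\theta\|\le1$. The feedback $u=-O^\top x$ gives the closed-loop matrix $(1-2\nu)I$ and $|z|=\sqrt2|x|$. Its gain is at most $\sqrt2/(2\nu)=\gamma$, so Assumption 2.1 holds.

**A slowly rotating trajectory.** Let $b=L/k=\lceil4/(\varepsilon\nu)\rceil$. For $t-1=ib+j$ with $0\le j<b$, define
$$a_t=\cos\Big(\frac{\pi j}{2b}\Big)e_{i+1}+\sin\Big(\frac{\pi j}{2b}\Big)e_{i+2},\qquad x_t=2^{(t-1)/L}a_t,$$
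with basis indices taken modulo $k$. Then
$$|x_{t+1}-x_t|\le\Big(\frac1L+\frac\pi{2b}\Big)|x_t|\le\varepsilon\nu|x_t|. \tag{10}$$
Over any $L$ consecutive times, $\sum a_sa_s^\top\preceq2bI$. Let $t\ge L$. Grouping the times into periods backward from $t$ gives $\sum_{s\le t}x_sx_s^\top\preceq\frac83b|x_t|^2I$. Also $\|x_{1:t}\|^2\ge L|x_t|^2/4$. Hence
$$\sum_{s\le t}x_sx_s^\top\preceq\frac{11}k\|x_{1:t}\|^2I. \tag{11}$$

Fix a controller, and let $u_t$ be its responses to these states. They do not depend on $O$. The states are produced by $f_0=x_1$ together with
$$\begin{aligned}
f_t&=x_{t+1}-(1-\nu)x_t,& w_t&=-\nu Ou_t&&(1\le t\le L),\\
f_t&=0,& w_t&=(x_{t+1}-x_t)+\nu(x_t-Ou_t)&&(t>L).
\end{aligned}$$
We have $\|f\|\le2\sqrt{L+1}$, and Assumption 2.2 holds for $t\le L$.

For $t>L$, put $X_t=\sum_{L<s\le t}x_su_s^\top$. If
$$|\langle O,X_t\rangle|\le2\varepsilon\|x_{1:t}\|\,\|u_{1:t}\|, \tag{12}$$
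then (10) gives
$$\|w_{1:t}\|\le\varepsilon\nu\|z_{1:t}\|+\nu\big(\|z_{1:t}\|^2-2\langle O,X_t\rangle\big)^{1/2}\le\nu\big(\varepsilon+\sqrt{1+2\varepsilon}\big)\|z_{1:t}\|\le h\|z_{1:t}\|.$$

**Choosing the system.** Let $Z$ be a $k\times m$ standard Gaussian matrix, with polar decomposition $Z=SO$ and $S=(ZZ^\top)^{1/2}$. By orthogonal invariance, $S$ and $O$ are independent and $\mathbb ES=cI$. A uniformly chosen singular value $s$ of $Z$ has $\mathbb Es^2=m$ and $\mathbb Es^4=m(m+k+1)\le3m^2$. Hölder's inequality gives
$$c=\mathbb Es\ge(\mathbb Es^2)^{3/2}/(\mathbb Es^4)^{1/2}\ge\sqrt{m/3}.$$
Since $\mathbb E[Z\mid O]=cO$, Jensen's inequality gives $\mathbb Ee^{\lambda c\langle O,X\rangle}\le e^{\lambda^2\|X\|_F^2/2}$ for all $\lambda$ and $X$. Thus
$$\Pr\big(|\langle O,X\rangle|>r\|X\|_F\big)\le2e^{-mr^2/6}\qquad\text{for all }r>0.$$
By (11), $\|X_t\|_F^2\le\frac{11}k\|x_{1:t}\|^2\|u_{1:t}\|^2$. So (12) fails with probability at most $2e^{-\varepsilon^2mk/17}$.

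Put $T=\lfloor\frac14e^{\varepsilon^2mk/17}\rfloor$. By a union bound, some $O$ satisfies (12) for all $L<t\le L+T$. For this system, the gain is at least
$$\frac{|x_{L+T+1}|}{\|f\|}\ge\frac{2^{T/L}}{\sqrt{L+1}} .\qquad∎$$

### B.9 Proof of Proposition 4.2

Let $a=(1-\rho)/(2\gamma)$. Take a maximal $a$-separated subset, in operator norm, of the systems satisfying Assumption 2.1. By a volume argument, it has $S\le(5M\gamma/(1-\rho))^{dn}$ elements. Their feedback matrices have norm at most $\gamma$. Cycle through these feedbacks, ending a trial that started at time $t$ once $R_s>8\gamma R_t/(1-\rho)$. By (9), each trial multiplies $\max\{R_s,F\}$ by at most $CM\gamma^2/(1-\rho)$.

Consider a trial that starts with $R_t\ge F$ and uses the feedback of a system within distance $a$ of $\theta$. By Lemma 3.1(2) with $\omega=1$, every initial window of this trial satisfies
$$\|\zeta\|\le\gamma\big((h+a)\|\zeta\|+3R_t\big).$$
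Hence $\|\zeta\|\le6\gamma R_t/(1-\rho)$, and the trial never ends. At most $S$ trials therefore start with $R_t\ge F$, and the gain is at most $(CM\gamma^2/(1-\rho))^{S+1}$. ∎

## C Implementation details of the algorithm

We count exact real arithmetic operations, roots and symmetric eigendecompositions. The set $\mathcal K$ is described by the linear matrix inequalities
$$\begin{pmatrix}I&V\\V^\top&Y\end{pmatrix}\succeq0,\qquad Y\preceq M^2I,$$
so an eigendecomposition separates any infeasible center. Testing a candidate takes $O(N(l_{\max}+1))$ operations on matrices of order at most $n$. An orthonormal basis of $\mathcal P$ and the window $\chi$ are found by linear algebra in dimension at most $Nn$.

The integer vectors of Lemma 3.4 are generated one at a time in lexicographic order, so $\mathcal F$ is never stored. A data cut depends only on weighted second moments of $(x_j,z_{j-1})$, which are accumulated online. Cuts that retain $\mathcal K$ cannot fill an entire epoch, by the volume argument in B.6, so at most $2(J+1)$ ellipsoid updates occur between two time steps. The cost per step is therefore $\operatorname{poly}(n,\gamma,\log M)$.
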